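# Accelerated mirror descent with logarithmic barriers: lower bounds and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated mirror descent converges like $1/k^2$, even for minimizers on the boundary, if the function that generates the mirror map is finite on the feasible set. We show that this guarantee does not extend to any barrier of logarithmic growth on a convex body of dimension at least two. For every such barrier, in particular for every self-concordant barrier, the worst-case error over smooth convex objectives is at least of order $\sqrt{\log k}/k^2$. It is at least of order $\log k/k^2$ if the boundary contains a segment. These bounds hold for every way of averaging the mirror iterates, provided that the gradients receive nonnegative weights with sum $\mathcal O(k^2)$. Both bounds are sharp. For the barrier $-\log(1-\|x\|_p^p)$, $1<p\le2$, the algorithm with damping parameter $r>2$, started at the centre, attains the rate $\sqrt{\log k}/k^2$ with a constant independent of the dimension. With Nesterov's coefficients, its error is instead asymptotic to $8\log k/(hk^2)$, where $h$ is the learning rate, whenever the gradient at the minimizer is nonzero.

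**Keywords:** mirror map, logarithmic barrier, accelerated methods, Lyapunov function, lower bounds

## 1 Introduction

Consider the problem
$$\min_{x\in\mathcal X}f(x),\tag{1}$$
where $\mathcal X\subset\mathbb R^d$ is compact and convex and $f$ is convex with a Lipschitz gradient. Mirror methods accumulate gradients in a dual variable and return to $\mathcal X$ through a mirror map, generated by a convex function $\phi$. When $\mathcal X$ is described by inequalities, the most readily available choice of $\phi$ is a logarithmic barrier.

Krichene, Bayen and Bartlett [7] extended to mirror maps the ordinary differential equation (ODE) that Su, Boyd and Candès [9] had associated with Nesterov's method. Dobson, Sanz-Serna and Zygalakis [6] studied a discretization of this ODE, called accelerated mirror descent (AMD), whose primal form goes back to [2, 10]. They proved an $\mathcal O(1/k^2)$ error bound that allows the minimizer to lie on the boundary, under the hypothesis that $\phi$ is finite on all of $\mathcal X$ [6, Theorem 5].

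The last experiment in [6] lies outside this hypothesis. It uses an $\ell_p$ ball and, after scaling, the barrier
$$\phi(x)=-\log(1-\|x\|_p^p),\qquad 1<p\le 2,\tag{2}$$
and a decay like $1/k^2$ is reported. One may therefore ask whether the finiteness hypothesis can be dropped.

If the minimizer is at infinite Bregman distance, the standard remedy is to compare the iterates with a nearby interior point. For logarithmic barriers this costs a factor $\log k$. Chizat [4] developed this kind of argument, with matching examples, for plain and accelerated Bregman methods in spaces of measures. The work closest to ours is that of De Marchi, Malitsky and Taylor [5] on non-accelerated mirror descent with logarithmic barriers, to which the rate $\mathcal O(\log k/k)$ and its tightness in general are due. To our knowledge, it was not known whether every barrier has to lose something, or whether the loss is always a full logarithm.

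We show that in dimension $d\ge2$ every barrier of logarithmic growth loses at least a factor $\sqrt{\log k}$, and that (2) loses exactly this factor if the coefficients of AMD are chosen suitably. The table gives the order of the worst-case error after $k$ steps, over convex $f$ whose gradient is bounded by $1$ and $1$-Lipschitz. The mirror map is assumed to be Lipschitz and the learning rate is fixed and admissible. On the ball, the algorithm starts at the centre.

| Setting, $d\ge2$ | Coefficients of AMD | Worst-case error |
|---|---|---|
| $\ell_p$ ball with (2) | $\gamma_k=1+k/r$, $r>2$ | $\Theta(\sqrt{\log k}/k^2)$ |
| $\ell_p$ ball with (2) | Nesterov's, as in the experiments of [6] | $\Theta(\log k/k^2)$ |
| $\partial\mathcal X$ contains a segment, $\phi$ any barrier of logarithmic growth | either choice | $\Theta(\log k/k^2)$ |

The square root also appears without acceleration: with (2), the worst-case error of mirror descent is $\Theta(\sqrt{\log k}/k)$.

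Section 2 fixes the setting and recalls the $\log k/k^2$ upper bound. Section 3 proves the lower bounds. Section 4 treats the $\ell_p$ ball, first for the ODE and then for the algorithm.

## 2 Mirror maps generated by barriers

### 2.1 The setting

We endow $\mathbb R^d$ with a norm $\|\cdot\|$, with dual norm $\|\cdot\|_\star$. The following hypothesis is in force throughout.

**Assumption 1.** The set $\mathcal X$ is compact and convex with nonempty interior. The function $\phi$ is differentiable and strictly convex in the interior and equals $\infty$ elsewhere. There are $c_1,c_2>0$ such that, in the interior,
$$c_1\ell(x)-c_2\le\phi(x)\le c_2\ell(x),\qquad \ell(x)=\log\Big(2+\frac1{\operatorname{dist}(x,\partial\mathcal X)}\Big).$$

This holds for (2) and for the usual logarithmic barrier of a polytope. It also holds for every $\nu$-self-concordant barrier [8]. Indeed, along a segment parametrized by $t\in[0,1]$ that joins a fixed interior point to the boundary, such a barrier satisfies $\phi'\le\nu/(1-t)$ and $\phi''\ge1/(1-t)^2$, and it suffices to integrate. Sets such as the simplex are included by working in their affine hull.

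Let $\psi^\star$ be the convex conjugate of $\phi$. The mirror map
$$\chi(\zeta)=\nabla\psi^\star(\zeta)=\operatorname*{argmax}_x\{\langle\zeta,x\rangle-\phi(x)\}$$
is continuous and is the inverse of $\nabla\phi$. We write $D_\phi(x,z)=\phi(x)-\phi(z)-\langle\nabla\phi(z),x-z\rangle$ and, for $u\in\mathcal X$,
$$T_u(\zeta)=\psi^\star(\zeta)-\langle\zeta,u\rangle=\max_x\{\langle\zeta,x-u\rangle-\phi(x)\}.$$
For interior $u$ we have $T_u(\zeta)=D_\phi(u,\chi(\zeta))-\phi(u)$. Unlike the Bregman divergence, $T_u$ is also finite when $u\in\partial\mathcal X$.

We denote by $x^\star$ a minimizer of (1) and by $L_f$ a Lipschitz constant of $\nabla f$. The class $\mathcal F$ consists of the convex $f$ with $L_f\le1$ and $\|\nabla f\|_\star\le1$ on $\mathcal X$.

### 2.2 The ODE and its discretization

The system introduced in [7] is
$$\dot\zeta=-\frac tr\nabla f(x),\qquad \dot x=\frac rt(z-x),\qquad z=\chi(\zeta),\qquad x(0)=z(0).\tag{3}$$
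With $z_k=\chi(\zeta_k)$, AMD reads
$$y_k=x_k+\frac{z_k-x_k}{\gamma_k},\qquad \zeta_{k+1}=\zeta_k-h\gamma_k\nabla f(y_k),\qquad x_{k+1}=x_k+\frac{z_{k+1}-x_k}{\gamma_k},\tag{4}$$
where
$$\gamma_0=1,\qquad\gamma_k\ge1,\qquad \gamma_k^2-\gamma_k\le\gamma_{k-1}^2.\tag{5}$$
Equality in the last condition defines *Nesterov's coefficients*, for which $\gamma_k\sim k/2$. Other admissible choices are $\gamma_k=1+k/r$ with $r\ge2$, and $\gamma_k\equiv1$, which gives mirror descent. We set
$$e_k=f(x_k)-f(x^\star),\qquad A_k=h\sum_{j<k}\gamma_j.$$
Condition (5) implies $\gamma_k\le\gamma_{k-1}+1$, so that $A_k\le hk^2$.

Our upper bounds, but not our lower bounds, need the step size condition of [6].

**Assumption 2.** The map $\chi$ is $L_\chi$-Lipschitz and $hL_fL_\chi\le1$.

The next lemma is the basic estimate in [6, 10], written for an arbitrary comparison point.

**Lemma 1.** *Under Assumption 2, for each $u\in\mathcal X$,*
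$$h\gamma_k^2\big(f(x_{k+1})-f(u)\big)+T_u(\zeta_{k+1})\le h(\gamma_k^2-\gamma_k)\big(f(x_k)-f(u)\big)+T_u(\zeta_k).$$

*Proof.* Since $x_{k+1}-y_k=(z_{k+1}-z_k)/\gamma_k$, smoothness and convexity give
$$f(x_{k+1})\le\Big(1-\frac1{\gamma_k}\Big)f(x_k)+\frac{f(u)+\langle\nabla f(y_k),z_{k+1}-u\rangle}{\gamma_k}+\frac{L_f}{2\gamma_k^2}\|z_{k+1}-z_k\|^2.$$
Since $\psi^\star$ is convex with an $L_\chi$-Lipschitz gradient,
$$T_u(\zeta_{k+1})\le T_u(\zeta_k)-h\gamma_k\langle\nabla f(y_k),z_{k+1}-u\rangle-\frac1{2L_\chi}\|z_{k+1}-z_k\|^2.$$
Multiply the first inequality by $h\gamma_k^2$ and add the second. ∎

Summing over the steps and using (5), we obtain for interior $u$
$$h\gamma_{k-1}^2e_k\le D_\phi(u,z_0)+A_k\big(f(u)-f(x^\star)\big).$$
Take $u=x^\star+k^{-2}(z_0-x^\star)$. For Nesterov's coefficients and for $\gamma_k=1+k/r$, $r\ge2$, this gives the standard bound
$$\sup_{f\in\mathcal F}e_k=\mathcal O(\log k/k^2)\qquad(h\le1/L_\chi\text{ fixed}).\tag{6}$$

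## 3 A lower bound for all logarithmic barriers

### 3.1 Mirror trajectories

Fix $\zeta_0$. A *mirror trajectory of weight at most $A$* is a Lipschitz curve $\zeta(s)$, $0\le s\le A'$, with $A'\le A$ and $\zeta(0)=\zeta_0$, such that for almost every $s$
$$\zeta'(s)=-\nabla f(y(s)),\qquad y(s)\in\operatorname{conv}\{z(s'):s'\le s\},\qquad z(s)=\chi(\zeta(s)).$$
An *output* of the trajectory is any point of $\operatorname{conv}\{z(s):s\le A'\}$. The points $y(s)$ and the output may be chosen with full knowledge of $f$.

Interpolating the $\zeta_j$ linearly shows that the AMD iterate $x_k$, $k\ge1$, is an output of a trajectory of weight $A_k$. For (3) we have $x(t)=rt^{-r}\int_0^t a^{r-1}z(a)\,da$, so $x(t)$ is an output of a trajectory of weight $t^2/(2r)$. The definition also allows adaptive learning rates, adaptive averaging and restarts of the averaging.

**Theorem 1.** *Let $d\ge2$ and let Assumption 1 hold. There are $c,A_0>0$, depending on $\mathcal X$, $\phi$, $\zeta_0$ and the norm, with the following property. For each $A\ge A_0$ there is $f\in\mathcal F$ such that every output $x$ of every mirror trajectory of weight at most $A$ satisfies*
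$$f(x)-f(x^\star)\ge c\,\frac{\sqrt{\log A}}{A}.$$
*If $\partial\mathcal X$ contains a nondegenerate segment, then $\sqrt{\log A}$ may be replaced by $\log A$.*

For fixed $h$, the choice $A=hk^2$ gives lower bounds of order $\sqrt{\log k}/k^2$ and $\log k/k^2$, respectively, for all coefficients satisfying (5). For mirror descent one takes $A=hk$.

The objective we construct steers the trajectory through the shape of its level sets, an idea also used by Bolte and Pauwels [3] to show that mirror descent iterates need not converge. Here the level sets are almost rays from a boundary point $u$. The trajectory is then driven towards the boundary while $T_u$ hardly decreases. This builds up a large tangential component of $\zeta$, which the remaining weight cannot undo.

In the proof, $C,C_0,C_1,\dots$ denote constants independent of $A$ and of the trajectory. After adding an affine function to $\phi$, we assume $\zeta_0=0$ and $\phi\ge0$. It is enough to bound $L_f$ and $\|\nabla f\|_\star$ by constants, because multiplying $f$ by a constant amounts to rescaling $A$. We refer to the situation in the last sentence of the theorem as the *flat case*.

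### 3.2 The geometry near a boundary point

Project $\mathcal X$ linearly onto a plane. Choose an interior point of the image and a boundary point nearest to it. After a similarity of the plane, we obtain affine functions $\xi,\eta$ on $\mathbb R^d$, a point $u\in\mathcal X$ and a number $R\ge1$ such that:

* $\xi(u)=\eta(u)=0$, while $\eta\ge0$ and $|\xi|\le R$ on $\mathcal X$;
* the image of $\mathcal X$ under $(\xi,\eta)$ contains the unit disc centred at $(0,1)$.

In the flat case, we instead take for $u$ the midpoint of the segment, for $\eta$ a supporting affine function at $u$, and for $\xi$ an affine function that vanishes at $u$ and is nonconstant on the segment. The same two properties hold after scaling.

For $\theta>0$ define
$$K_\theta=\{x\in\mathcal X:\eta(x)\le\theta\xi(x)\},\qquad w(\theta)=\max_{K_\theta}\xi,\qquad \Gamma(\theta)=\frac1{\theta w(\theta)}.$$
Note that $\xi\ge0$ on $K_\theta$ and that $w$ is nondecreasing. For $\theta\le1$ the disc contains $(\theta,\theta^2)$, so $\theta\le w(\theta)\le R$. In the flat case $w\ge w_0$ for some $w_0>0$.

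**Lemma 2.** *For $0<\theta\le1$ the following statements hold.*

1. *There is $v(\theta)\in K_\theta$ with $\xi(v(\theta))\ge w(\theta)/2$ and $\phi(v(\theta))\le C\log(2/\theta)$.*
2. *The equation $\Gamma(\theta-\Delta(\theta))=2\Gamma(\theta)$ defines a locally Lipschitz function $\Delta$. The function $\theta-\Delta(\theta)$ is increasing, and*
$$\frac{\theta^2}{64R}\le\Delta(\theta)\le\frac\theta2,\qquad w(\theta-\Delta(\theta))\ge\frac{w(\theta)}2.$$
3. *$I(\theta):=\int_\theta^1da/\Delta(a)\le C\log(2/\theta)$.*

*Proof. Part 1.* The point $(\theta/2,\theta^2/2)$ lies in the disc, at distance at least $\theta^2/4$ from its boundary. Fix an interior point $\bar x$ of $\mathcal X$. Then $(\theta/2,\theta^2/2)$ is the image of a point $(1-t)x+t\bar x$ with $x\in\mathcal X$ and $t\ge\theta^2/C$. Let $v(\theta)$ be the midpoint of this point and a maximizer of $\xi$ on $K_\theta$. Its distance to $\partial\mathcal X$ is at least $\theta^2/C$, and Assumption 1 applies.

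*Part 2.* The function $1/w$ is convex. To see this, let $x_i$ maximize $\xi$ on $K_{\theta_i}$, $i=1,2$, and let $\lambda_1,\lambda_2$ be convex weights. The convex combination of the $x_i$ with weights proportional to $\lambda_i/w(\theta_i)$ belongs to $K_{\lambda_1\theta_1+\lambda_2\theta_2}$ and has $1/\xi=\sum_i\lambda_i/w(\theta_i)$.

Thus $\Gamma$ is a product of positive, nonincreasing convex functions, and is convex. It is strictly decreasing on $(0,\infty)$, hence locally bi-Lipschitz, and it tends to $\infty$ at $0$. Therefore $\bar\theta=\theta-\Delta(\theta)=\Gamma^{-1}(2\Gamma(\theta))$ is well defined, increasing and locally Lipschitz.

The relation $\bar\theta w(\bar\theta)=\theta w(\theta)/2$ gives $\bar\theta\ge\theta/2$ and $w(\bar\theta)\ge w(\theta)/2$. Finally, by convexity,
$$\frac1{R\theta\Delta(\theta)}\le\frac{\Gamma(\theta)}{\Delta(\theta)}=\frac{\Gamma(\bar\theta)-\Gamma(\theta)}{\theta-\bar\theta}\le\frac{\Gamma(\theta/4)}{\theta/4}\le\frac{64}{\theta^3}.$$

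*Part 3.* Almost everywhere, $\Gamma'(\bar\theta)\bar\theta'=2\Gamma'(\theta)$. Convexity gives $|\Gamma'(\bar\theta)|\ge\Gamma(\theta)/\Delta(\theta)$. Hence
$$\frac1\Delta=\frac{\Delta'}\Delta+\frac{\bar\theta'}\Delta\le(\log\Delta-2\log\Gamma)'.$$
Integrate over $[\theta,1]$, and use Part 2 and $\Gamma(\theta)\le\theta^{-2}$. ∎

Let $N$ be a large integer. Among the numbers $8^{-i}$, $N\le i<2N$, there is one, which we call $\tau$, such that
$$w(\tau/8)\ge8^{-3}w(\tau).\tag{7}$$
Otherwise $8^{-2N}\le w(8^{-2N})<8^{-3N}R$, which is false for large $N$.

Set $m=c_1N$ and $\delta=\tau w(\tau)$. Since $\operatorname{dist}(x,\partial\mathcal X)\le C\eta(x)$, for large $N$ we have
$$\phi\ge m\ \text{ on }\{\eta\le2R\tau\},\qquad \phi(v(\theta))\le C_1m\ \text{ for }\tau/8\le\theta\le1.\tag{8}$$
We fix the constant $\kappa=2^{-11}/(1+4C_1)$.

### 3.3 The objective function

Let $P\ge2$ be a parameter, to be chosen in Lemma 3, and put
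$$H(\theta)=\frac{\Delta(1)}Pe^{-PI(\theta)},\qquad \vartheta(\theta)=\theta-\frac{\Delta(\theta)}P.$$
Then $H'=PH/\Delta$ and $H'(1)=1$. Since $\Delta'\le1$, we have $(\log H')'=(P-\Delta')/\Delta>0$ almost everywhere, so $H$ is strictly convex. The function $\vartheta$ is increasing and $\theta/2\le\vartheta(\theta)\le\theta$. The tangent to $H$ at $\theta$ is $a\mapsto H'(\theta)(a-\vartheta(\theta))$.

Define $\varepsilon,\mu>0$ by
$$\mu=\frac{\kappa\varepsilon\delta}{24},\qquad \mu\varepsilon A=\frac m{16\delta}.\tag{9}$$
At the end we shall choose $N$ in terms of $A$ so that
$$\varepsilon<H(\tau)/2.\tag{10}$$

On the plane, consider the convex function
$$f_0(\xi,\eta)=\max\Big\{\varepsilon(\eta+\tau\xi),\ \max_{\tau\le a\le1}g_a(\xi,\eta)\Big\},\qquad g_a(\xi,\eta)=H'(a)\big(\eta-\vartheta(a)\xi\big).$$
Its subgradients have Euclidean norm at most $\sqrt2$. We claim that, for $\tau\le\theta\le1$,
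$$\text{if $\eta>0$ and $\eta>\theta\xi$, then only forms $g_a$ with $a\ge\theta$ attain the maximum.}\tag{11}$$
If $\xi\le0$, then $g_a$ is strictly increasing in $a$, and $g_1\ge\eta>\varepsilon(\eta+\tau\xi)$. If $\xi>0$, strict convexity of $H$ shows that $g_a$ is maximal only at $a=\min\{\eta/\xi,1\}$. In this case also $g_\tau\ge\eta H(\tau)/\tau>2\varepsilon\eta\ge\varepsilon(\eta+\tau\xi)$. This proves (11).

We smooth $f_0$ by a shifted Moreau envelope. For $X\in\mathbb R^2$, let
$$\bar f(X)=\min_{Y\in\mathbb R^2}\Big\{\mu f_0(Y)+\tfrac12|X+(0,3\mu)-Y|^2\Big\},\qquad f(x)=\bar f(\xi(x),\eta(x)).$$
The function $\bar f$ is convex, its gradient is $1$-Lipschitz and bounded by $\sqrt2\mu\le C$, and
$$|\bar f-\mu f_0|\le6\mu^2.\tag{12}$$
Moreover, $\nabla\bar f(X)=\mu g$, where $g\in\partial f_0(Y)$ and $Y=X+(0,3\mu)-\mu g$. If $X$ satisfies $\eta\ge0$ and $\eta\ge\theta\xi$, with $\tau\le\theta\le1$, then $Y$ satisfies both inequalities strictly. By (11), $g$ is then a convex combination of the forms $g_a$ with $a\ge\theta$.

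### 3.4 A potential that hardly decreases

Fix a mirror trajectory of weight at most $A$. We track the smallest slope reached so far, truncated to $[\tau,1]$:
$$\theta(s)=\max\Big\{\tau,\ \min_{s'\le s}\frac{\eta(z(s'))}{\max\{\xi(z(s')),\eta(z(s'))\}}\Big\}.$$
This function is continuous and nonincreasing. While $\theta(s)>\tau$, all earlier points $z(s')$, and hence also $y(s)$, satisfy $\eta\ge\theta(s)\xi$.

The description of $\nabla\bar f$ therefore allows us to write
$$\langle\zeta(s),x-u\rangle=\alpha(s)\xi(x)-\beta(s)\eta(x),\qquad \alpha=\alpha_1-\tau\beta_2,\qquad\beta=\beta_1+\beta_2.$$
Here $\alpha_1,\beta_1$ collect the contributions of the forms $g_a$, and $\beta_2$ those of the form $\varepsilon(\eta+\tau\xi)$. These three functions vanish at $s=0$ and satisfy
$$\beta_1'\ge0,\qquad \alpha_1'\ge\vartheta(\theta(s))\beta_1',\qquad0\le\beta_2'\le\mu\varepsilon,\qquad \beta_2(s)=0\ \text{ while }\theta(s)>\tau.$$
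(Taking the smallest admissible $\beta_2'$ makes the decomposition measurable.) Since $\vartheta(\theta(s))$ is nonincreasing, and by (9),
$$\alpha_1(s)\ge\vartheta(\theta(s))\beta_1(s),\qquad \delta\beta_2(s)\le m/16.\tag{13}$$

The potential is obtained by restricting the maximum that defines $T_u$:
$$M(s)=\max_{x\in K_{\theta(s)}}\{\langle\zeta(s),x-u\rangle-\phi(x)\}.$$
Clearly $M(s)\le T_u(\zeta(s))$, with equality when $z(s)\in K_{\theta(s)}$. Also $M(0)\ge-C_0$, because $\theta(0)$ is bounded below independently of $A$.

**Lemma 3.** *One may choose $P\le CN$, and $P\le C$ in the flat case, so that for large $N$, if (10) holds, every trajectory of weight at most $A$ satisfies*
$$\alpha(s)\ge0,\qquad M(s)\ge-\frac m2-\kappa w(\tau)\alpha(s)\qquad\text{for all }s.$$

*Proof.* We first show that, for $s_1<s_2$,
$$M(s_2)-M(s_1)\ge\int_{s_1}^{s_2}\min_{x\in K_{\theta(s_1)}}\langle\zeta'(s),x-u\rangle\,ds.\tag{14}$$
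If $\theta$ is constant on the interval, it suffices to use the maximizer at time $s_1$ as a competitor at time $s_2$.

Otherwise, let $s'$ be the last time with $\theta=\theta(s_1)$ and $s''$ the first time with $\theta=\theta(s_2)$. By continuity, $z(s')\in K_{\theta(s')}$ and $z(s'')\in K_{\theta(s'')}$. Thus $M=T_u(\zeta)$ at both times, and convexity of $T_u$ gives
$$M(s'')-M(s')\ge\langle\zeta(s'')-\zeta(s'),z(s')-u\rangle.$$
On $[s_1,s']$ and $[s'',s_2]$ the function $\theta$ is constant. Adding the three estimates proves (14).

For $a\ge\theta(s)$ and $x\in K_a$,
$$\langle\zeta'(s),x-u\rangle\ge-\big(a-\vartheta(\theta(s))\big)w(a)\beta_1'(s)-(a+\tau)w(a)\beta_2'(s).$$
Apply (14) on finer and finer partitions and use the continuity of $\theta$ and $w$. For $\widetilde M=M+2\delta\beta_2$ we obtain
$$\widetilde M(s_2)\ge\widetilde M(s_1)-\frac1P\int_{s_1}^{s_2}\Delta\,w\,d\beta_1,\tag{15}$$
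where $\Delta$ and $w$ are evaluated at $\theta(s)$. By (13), $M\ge\widetilde M-m/8$.

*The general case.* Use $v(\theta-\Delta(\theta))$ as a competitor in the definition of $M$. Since $\vartheta(\theta)-(\theta-\Delta)\ge\Delta/2$, Lemma 2, (8) and (13) give
$$\widetilde M\ge\tfrac18\beta_1\Delta\,w-C_1m.$$
Given $s_2$, let $s_1$ be the last time in $[0,s_2]$ at which $\beta_1\Delta w\ge8C_1m$, or $s_1=0$ if there is no such time. In either event $\widetilde M(s_1)\ge-C_0$.

On $(s_1,s_2]$ we have $\Delta w\le\min\{R,8C_1m/\beta_1\}$. Since $\Delta w\ge\tau^3/(64R)$, we also have $\beta_1\le Cm\tau^{-3}$ there. As $\beta_1$ is nondecreasing,
$$\int_{s_1}^{s_2}\Delta\,w\,d\beta_1\le R+8C_1m\log(Cm\tau^{-3})\le C_2m^2.$$
With $P=8C_2m$, inequality (15) yields $M\ge-C_0-m/4\ge-m/2$.

*The flat case.* Since $\Delta\le\theta/2\le\vartheta$, we have $\int_0^s\Delta w\,d\beta_1\le R\alpha_1(s)$. Take $P=R/(\kappa w_0)$. Then (15) and (13) give
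$$M\ge-C_0-\frac m8-\kappa w(\tau)(\alpha+\tau\beta_2)\ge-\frac m2-\kappa w(\tau)\alpha.$$

*The sign of $\alpha$.* While $\theta(s)>\tau$, we have $\alpha=\alpha_1\ge0$. If $\theta(s)=\tau$ and $\alpha(s)<0$, then $M(s)\le-\min_{K_\tau}\phi\le-m$ by (8). In both cases this contradicts the bound just proved. ∎

### 3.5 Proof of Theorem 1

We claim that every point $z=z(s)$ of the trajectory satisfies
$$\eta(z)+\tau\xi(z)\ge\kappa\delta.\tag{16}$$
Suppose not. Then $\xi(z)<\kappa w(\tau)$ and $\eta(z)\le2R\tau$. By (8) and $\alpha,\beta\ge0$,
$$T_u(\zeta)=\alpha\xi(z)-\beta\eta(z)-\phi(z)\le\kappa w(\tau)\alpha-m.\tag{17}$$
Since $T_u(\zeta)\ge M$, Lemma 3 implies $m\le4\kappa w(\tau)\alpha$. From (13) we then get $\tau\beta_2\le\alpha/4$ and
$$\tau\beta\le2\alpha_1+\tau\beta_2=2\alpha+3\tau\beta_2\le4\alpha.$$
Now use $v=v(\tau/8)$ as a competitor in $T_u$. We have $\beta\eta(v)\le\alpha\xi(v)/2$, so (7) and (8) give
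$$T_u(\zeta)\ge\tfrac12\alpha\xi(v)-C_1m\ge(2^{-11}-4\kappa C_1)w(\tau)\alpha=\kappa w(\tau)\alpha.$$
This contradicts (17) and proves (16).

Inequality (16) is preserved by convex combinations, so it holds for every output $x$. Hence $f_0(\xi(x),\eta(x))\ge\kappa\varepsilon\delta$, whereas $f_0(0,0)=0$. By (12) and (9),
$$f(x)-f(x^\star)\ge f(x)-f(u)\ge\mu\kappa\varepsilon\delta-12\mu^2=\frac{\kappa m}{32A}.$$

It remains to ensure (10). From (9) and $\delta\ge\tau^2$,
$$\varepsilon^2=\frac{3m}{2\kappa\delta^2A}\le\frac{e^{CN}}A,$$
while Lemma 2 gives $H(\tau)\ge e^{-CPN}$. Thus (10) holds as soon as $\log A\ge CPN$ with $C$ large enough. By Lemma 3 we may take $N=\lfloor c\sqrt{\log A}\rfloor$ in general and $N=\lfloor c\log A\rfloor$ in the flat case, for a small $c>0$. Since $m=c_1N$, the proof is complete. ∎

**Remark 1.** The objective in Theorem 1 depends on $A$, as is usual for worst-case bounds. The theorem concerns methods that generate their points through the barrier mirror map. It does not cover methods with an additional projection or regularization step, such as the algorithm in [7].

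Together with (6), Theorem 1 gives the last row of the table.

## 4 Sharp rates on the $\ell_p$ ball

From now on $1<p\le2$, $\|\cdot\|=\|\cdot\|_p$, $\mathcal X$ is the unit ball, $\phi$ is given by (2), and the dual variable starts at $0$. This barrier is strongly convex, so $\chi$ is Lipschitz [6]. Unless stated otherwise, the constants $c,C>0$, and those implicit in $\asymp$, depend only on $p$ and $r$.

### 4.1 A correction to the Lyapunov function

The function $T_{x^\star}$ is unbounded below when $x^\star\in\partial\mathcal X$. We compensate for this with the logarithm of an affine function. Put
$$q(x)=\|x\|_p^p,\qquad\sigma(x)=1-q(x),\qquad \Lambda(x)=1-\frac1p\langle\nabla q(x^\star),x\rangle,\qquad S(z)=\frac{\Lambda(z)}{\sigma(z)}.$$
If $D_q$ denotes the Bregman divergence of $q$, then
$$p\Lambda(x)=D_q(x,x^\star)+\sigma(x)+(p-1)\sigma(x^\star).\tag{18}$$
In particular $S\ge1/p\ge1/2$.

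**Lemma 4.** *Let $x,z$ be interior points, and write $\zeta=\nabla\phi(z)$, $D=D_\phi(x,z)$ and $S=S(z)$.*

1. *$\langle\zeta,z-x^\star\rangle\ge-1$ and $2+\langle\zeta,z-x^\star\rangle\asymp S$.*
2. *$\Lambda(x)/\Lambda(z)\le1+C\big(D/S+\sqrt{D/S}\big)$. Consequently $1-\Lambda(z)/\Lambda(x)\le C\min\{1,\sqrt{D/S}\}$.*
3. *$S\le C\big(1+D+\Lambda(x)/\sigma(z)\big)$.*
4. *For each $\lambda>0$ there is $C_0$ such that*
$$T_{x^\star}(\zeta)-\log\Lambda(x)+\lambda D+C_0\asymp S+D,$$
*where $C_0$ and the implicit constants depend only on $p$ and $\lambda$.*

*Proof.* We begin with two facts about $D_q$. For real $a,b$, not both zero, the integrals of $|b+t(a-b)|^{p-2}$ over $[0,1]$ with respect to $dt$ and to $(1-t)\,dt$ are both comparable to $(|a|+|b|)^{p-2}$. By Taylor's formula,
$$D_q(x,z)\asymp\sum_i(|x_i|+|z_i|)^{p-2}(x_i-z_i)^2\asymp D_q(z,x),\tag{19}$$
and $|\partial_iq(z)-\partial_iq(x^\star)|\le C(|z_i|+|x_i^\star|)^{p-2}|z_i-x_i^\star|$. Terms in which both arguments vanish are read as zero.

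The second fact is
$$D_q(x,x^\star)-D_q(z,x^\star)\le C\Big(D_q(x,z)+\sqrt{D_q(x,z)D_q(z,x^\star)}\Big).\tag{20}$$
The left-hand side equals $D_q(x,z)+\langle\nabla q(z)-\nabla q(x^\star),x-z\rangle$. We split the coordinates in the pairing into two groups.

* If $|x_i|\le2(|z_i|+|x_i^\star|)$, then $(|z_i|+|x_i^\star|)^{p-2}\le C(|x_i|+|z_i|)^{p-2}$, because $p\le2$. By Cauchy–Schwarz and (19), these coordinates contribute at most $C\sqrt{D_q(x,z)D_q(z,x^\star)}$.
* Each remaining coordinate contributes at most $C|x_i|^p$ and has $|x_i-z_i|\ge|x_i|/2$. By (19), their total is at most $CD_q(x,z)$.

This proves (20).

*Part 1.* Since $\zeta=\nabla q(z)/\sigma(z)$,
$$\langle\zeta,z-x^\star\rangle=\frac{D_q(x^\star,z)+\sigma(x^\star)}{\sigma(z)}-1.$$
Now use (18) and (19).

*Part 2.* With $\omega=\sigma(x)/\sigma(z)$, a direct computation gives
$$D=\frac{D_q(x,z)}{\sigma(z)}+\omega-1-\log\omega.\tag{21}$$
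For $\omega\ge1$ we have $\omega-1-\log\omega\ge(\omega-1)^2/(2\omega)$. Hence $\omega-1\le2D+\sqrt{2D}$ for all $\omega$. Combining this with (18), (20), (21) and $S\ge1/2$, we find
$$\frac{\Lambda(x)-\Lambda(z)}{\sigma(z)}\le C\big(D+\sqrt{DS}\big).$$
Divide by $S$.

*Part 3.* Exchanging $x$ and $z$ in (20) and using (19) gives $D_q(z,x^\star)\le C\big(D_q(x,x^\star)+D_q(x,z)\big)$. Now apply (18) and (21).

*Part 4.* We have
$$T_{x^\star}(\zeta)-\log\Lambda(x)=\langle\zeta,z-x^\star\rangle-\log\frac{\Lambda(x)}{\sigma(z)}.$$
By Part 2, $\Lambda(x)/\sigma(z)\le C(S+D)$. By (18) and (21), $\Lambda(x)/\sigma(z)\ge\omega/p\ge e^{-1-D}/p$. The claim follows from Part 1 and the sublinear growth of the logarithm. ∎

We shall also use an elementary inequality. Given $c,C>0$, there is $C'$ such that
$$-cU+C\min\{1,\sqrt{U/S}\}\le\frac{C'}{S+U},\qquad U\ge0,\ S\ge\tfrac12.\tag{22}$$
Indeed, the left-hand side is nonpositive if $U\ge C/c$. Otherwise it is at most $C^2/(4cS)$, and $S+U\le(1+2C/c)S$.

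### 4.2 The differential system

For $r>2$ the usual Lyapunov function may be combined with the mechanical energy, a device familiar from the Euclidean analysis of Attouch and Peypouquet [1]. After adding the correction $-\log\Lambda$, we obtain a function that can increase, but only at a rate inversely proportional to its own size. This is the origin of the square root.

**Theorem 2.** *Let $r>2$ and $f\in\mathcal F$. In the setting of this section, the solution of (3) satisfies*
$$f(x(t))-f(x^\star)\le C\frac{\sqrt{\log t}}{t^2},\qquad t\ge2.$$

*Proof.* Put $F=(t^2/r^2)(f(x)-f(x^\star))$ and $D=D_\phi(x,z)=\phi(x)+\psi^\star(\zeta)-\langle\zeta,x\rangle$. Differentiation and convexity give
$$t\frac d{dt}\big(F+T_{x^\star}(\zeta)\big)\le-(r-2)F,$$
$$t\frac d{dt}(F+D)=2F-r\langle\zeta-\nabla\phi(x),z-x\rangle\le2F-rD.$$
Set $\lambda=(r-2)/6$ and
$$Q=F+T_{x^\star}(\zeta)+\lambda(F+D)-\log\Lambda(x)+C_0.$$
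By Lemma 4, $Q\asymp S+F+D$. Since $\Lambda$ is affine, Lemma 4 and (22) yield
$$t\dot Q\le-c(F+D)+r\Big(1-\frac{\Lambda(z)}{\Lambda(x)}\Big)\le\frac CQ.$$
Therefore $Q(t)^2\le Q(1)^2+C\log t$.

On $[0,1]$ we have $\|\zeta\|_\star\le1$, so $z$ and $x$ remain in a ball of fixed radius smaller than $1$. Hence $Q(1)\le C$, and the result follows from $F\le CQ$. ∎

### 4.3 AMD with $r>2$

The algorithm inherits this structure, and no bound on the size of $\nabla f$ is needed.

**Theorem 3.** *In the setting of this section, let Assumption 2 hold and let $\gamma_k=1+k/r$ with $r>2$. Then*
$$f(x_k)-f(x^\star)\le C\,\frac{\sqrt{\log(k+1)}}{hk^2},\qquad k\ge1,$$
*where $C$ depends only on $p$ and $r$. If $\nabla f(x^\star)\ne0$, then also $f(x_k)-f(x^\star)=\mathcal O(1/k^2)$, with a constant that depends on $f$ and $h$.*

*Proof.* Write
$$F_k=h\gamma_k^2e_k,\qquad D_k=D_\phi(x_k,z_k),\qquad \widehat D_k=D_\phi(x_k,z_{k+1}),\qquad S_k=S(z_k),$$
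and let $V_k=h(\gamma_k^2-\gamma_k)e_k+T_{x^\star}(\zeta_k)$. The coefficients satisfy
$$\gamma_k^2-\gamma_{k+1}^2+\gamma_{k+1}\ge(1-2/r)\gamma_k,\qquad \gamma_{k+1}^2-\gamma_k^2\le3\gamma_k/r.$$
Hence Lemma 1, applied with $u=x^\star$ and with $u=x_k$, gives
$$V_{k+1}\le V_k-\Big(1-\frac2r\Big)h\gamma_ke_{k+1},\qquad F_{k+1}+\widehat D_k\le F_k+D_k+\frac3rh\gamma_ke_{k+1}.$$
Convexity of $D_\phi(\cdot,z_{k+1})$ gives $D_{k+1}\le(1-1/\gamma_k)\widehat D_k$.

With $\lambda=(r-2)/6$, define
$$Q_k=V_k+\lambda(F_k+D_k)-\log\Lambda(x_k)+C_0,\qquad U_k=F_{k+1}+\widehat D_k.$$
By Lemma 4, $Q_k\asymp S_k+F_k+D_k$, and in particular $Q_{k+1}\le C(S_{k+1}+U_k)$. The preceding inequalities imply
$$Q_{k+1}-Q_k\le-\frac c{\gamma_k}U_k+\log\frac{\Lambda(x_k)}{\Lambda(x_{k+1})}.$$

Let $\rho\in[0,1]$ be the positive part of $1-\Lambda(z_{k+1})/\Lambda(x_k)$. Since $\Lambda$ is affine, for $k\ge1$ the logarithm is at most
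$$-\log\Big(1-\frac\rho{\gamma_k}\Big)\le\frac\rho{\gamma_k-1}\le\frac{(r+1)\rho}{\gamma_k}.$$
By Lemma 4, Part 2, and (22),
$$Q_{k+1}-Q_k\le\frac1{\gamma_k}\Big(-cU_k+C\min\big\{1,\sqrt{U_k/S_{k+1}}\big\}\Big)\le\frac C{\gamma_kQ_{k+1}}.\tag{23}$$
If $Q_{k+1}\ge Q_k$, multiplying by $Q_{k+1}+Q_k\le2Q_{k+1}$ gives $Q_{k+1}^2-Q_k^2\le C/\gamma_k$. If $Q_{k+1}<Q_k$, this bound is trivial. Hence
$$Q_k^2\le Q_1^2+C\log k.$$

Next we bound $Q_1$. We have $\chi(0)=0$, and $\|\nabla\phi(z)\|_\star\le4$ when $\|z\|=1/2$. Thus $L_\chi\ge1/8$ and $hL_f\le8$. In the first step $\zeta_1=-h\nabla f(0)$, $x_1=z_1$ and $D_1=0$. Optimality of $x^\star$ gives
$$\langle\zeta_1,z_1-x^\star\rangle\le h\langle\nabla f(x^\star),x^\star-z_1\rangle+2hL_f\le16,$$
so $S_1\le C$ by Lemma 4, Part 1. Furthermore,
$$he_1\le h\langle\nabla f(z_1),z_1-x^\star\rangle\le-\langle\zeta_1,z_1-x^\star\rangle+2hL_f\le17.$$
Therefore $Q_1\le C$, and the first assertion follows from $F_k\le CQ_k$.

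Suppose now that $G=\|\nabla f(x^\star)\|_\star>0$. Then $\|x^\star\|=1$ and $\nabla f(x^\star)=-(G/p)\nabla q(x^\star)$, so convexity gives
$$f(x)-f(x^\star)\ge G\Lambda(x).\tag{24}$$
For $z=\chi(\zeta)$, the identity $\|\zeta\|_\star=p\|z\|^{p-1}/\sigma(z)$ implies
$$\frac1{\sigma(z)}\le1+\frac{\|\zeta\|_\star}p.\tag{25}$$
Since $\|\zeta_k\|_\star=\mathcal O(k^2)$, these two bounds and Lemma 4, Part 3, show that $Q_{k+1}\le C_f(1+U_k)$, where $C_f$ depends on $f$ and $h$. By the first inequality in (23), $Q_{k+1}>Q_k$ is possible only if $U_k\le C/c$, and then $Q_{k+1}\le C_f(1+C/c)$. Thus $Q_k$ is bounded, and so is $F_k$. ∎

Theorems 1 and 3 give the first row of the table. Theorem 1 also shows that, for $d\ge2$, the bound in Theorem 2 is sharp.

**Remark 2.** The same argument applies to mirror descent, where $\gamma_k\equiv1$ and $x_k=z_k$ for $k\ge1$. Under Assumption 2, put
$$Q_k=\tfrac12khe_k+T_{x^\star}(\zeta_k)-\log\Lambda(z_k)+C_0\asymp khe_k+S_k.$$
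Lemma 1, with $u=x^\star$ and $u=x_k$, and Lemma 4, Part 2, give for $k\ge1$
$$Q_{k+1}-Q_k\le-\frac h2e_{k+1}-\frac k2\widehat D_k+C\sqrt{\frac{\widehat D_k}{S_{k+1}}}\le\frac1k\Big(-\frac{kh}2e_{k+1}+\frac C{S_{k+1}}\Big)\le\frac C{kQ_{k+1}}.$$
The first step is the same as before, so $e_k\le C\sqrt{\log(k+1)}/(hk)$. For $d\ge2$ this is sharp, by Theorem 1 with $A=hk$.

### 4.4 AMD with Nesterov's coefficients

Among the coefficients allowed by (5), Nesterov's give the best bound in the analysis of [6]. With the barrier (2), they lose a full logarithm on every problem with $\nabla f(x^\star)\ne0$.

**Theorem 4.** *In the setting of this section, let Assumption 2 hold, let $\gamma_k$ be Nesterov's coefficients, and suppose that $\nabla f(x^\star)\ne0$. Then*
$$\lim_{k\to\infty}\frac{hk^2}{\log k}\big(f(x_k)-f(x^\star)\big)=8.$$

*Proof.* For these coefficients,
$$A_k=h\gamma_{k-1}^2\sim\frac{hk^2}4,\qquad A_kx_k=\sum_{j<k}(A_{j+1}-A_j)z_{j+1}.$$
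Lemma 1 with $u=x^\star$ telescopes, and $T_{x^\star}(0)=0$. Using Lemma 4, Part 1, and (25), we get
$$A_ke_k\le-T_{x^\star}(\zeta_k)\le1+\log\frac1{\sigma(z_k)}\le\log A_k+\mathcal O(1).$$

In particular $e_k\to0$. By (24) and (18), $x_k\to x^\star$. Hence $y_k\to x^\star$ and $\|\zeta_k\|_\star\sim GA_k$, where $G=\|\nabla f(x^\star)\|_\star$.

From (18) and (25), $\Lambda(z_j)\ge\sigma(z_j)/p\ge1/(p+\|\zeta_j\|_\star)$. Since $\Lambda$ is affine, (24) yields
$$A_ke_k\ge G\sum_{j<k}\frac{A_{j+1}-A_j}{p+\|\zeta_{j+1}\|_\star}=(1+o(1))\log A_k.$$
Thus $e_k\sim(\log A_k)/A_k\sim8\log k/(hk^2)$. ∎

Applied to a nonconstant linear objective and combined with (6), Theorem 4 gives the second row of the table. It also describes the algorithm used in the $\ell_p$ ball experiment of [6] whenever the gradient at the solution is nonzero. On each such problem the asymptotic rate is $\log k/k^2$, and by Theorem 3 the choice $\gamma_k=1+k/r$ with any $r>2$ restores the rate $\mathcal O(1/k^2)$.
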